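\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Phib}{\overline{\Phi}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\up}[1]{\lceil #1\rceil_n}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sketch-Size Selection for Ridge Regression\\ without a Bonferroni Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
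A sketch size for ridge regression can be chosen by computing a bootstrap error bound at each of $K$ candidate sizes and taking the first size whose bound meets a tolerance. The existing guarantee for this rule divides the level $\alpha$ by $K$. We determine how much adjustment is needed. For nested sketches and sufficiently many bootstrap replicates, the unadjusted rule exceeds the tolerance with asymptotic probability at most an explicit number $\Psi(\alpha)$, for every grid, every fixed coefficient dimension, and every error norm. Here $\Psi(0.05)\approx0.0586$, and the divisor $K$ can be replaced by $1.172$ whenever $\alpha\leq0.05$. It cannot be replaced by one: at $\alpha=0.05$, a Rademacher sketch with two candidates attains $\Psi(\alpha)$ to within $10^{-21}$. The upper bound follows from a new sharp inequality for the probability that Brownian motion is outside a convex set at one time and inside it at a later time. For independent sketches, the failure probability can tend to one as $K$ grows. For a fixed number of replicates, we obtain the exact worst case over grids from a scalar recursion. With $199$ replicates, six candidates, and a $5\%$ target, the order statistic of rank $191$ suffices, whereas the Bonferroni rule uses rank $198$.
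\end{abstract}

\section{Introduction}

Sketched ridge regression replaces a tall data matrix by $m$ random linear combinations of its rows. The coefficient error is of order $m^{-1/2}$, with a constant that depends on the unknown solution. The sketch size needed for a given accuracy must therefore be learned during the computation.

\citet{nkk} propose to compute a bootstrap error bound at each size in a grid $m_1<\cdots<m_K$ and to select the first size whose bound is at most a tolerance $\tau$. We say that the selection \emph{fails} if the actual error at the selected size exceeds $\tau$. They control the asymptotic failure probability at $\alpha$ by running every bootstrap at level $\alpha/K$. Their theorem treats nested and independent sketches alike, and they verify its hypothesis when the number $B$ of replicates diverges. In their experiment with nested sketches, $K=6$, and $\alpha=0.05$, the rule without any adjustment fails in only $2\%$ to $4\%$ of the runs and generally selects smaller sketches. This suggests three questions.
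\begin{enumerate}[label=\textbf{Q\arabic*.}]
\item What is the largest failure probability of the unadjusted rule over all problems, tolerances, and grids?
\item Does it matter whether the candidate sketches are nested or independent?
\item What is the worst case when $B$ is fixed?
\end{enumerate}
For a fixed tolerance and a fixed number of diverging sizes, the failure probability of every rule tends to zero. We therefore let the tolerance vary with the problem size, so that it can be comparable to the error. Our contributions are as follows.
\begin{enumerate}
\item \textbf{A two-time Gaussian inequality.} For Brownian motion $W$ and a convex set $C$ containing a centered ball of given radius, a half-space maximizes $\sup_{t<1}\Pp(W_t\notin C,\,W_1\in C)/\Pp(W_1\notin C)$; see Theorem~\ref{thm:gauss}.

\item \textbf{A sharp constant for nested sketches.} The unadjusted rule has asymptotic failure probability at most $\Psi(\alpha)$, even if $K$ diverges. The same bound holds for the pilot-based rule of \citet{nkk}, for which they give no guarantee. The constant is larger than $\alpha$ and is attained up to an explicit negligible term; see Theorems~\ref{thm:nested} and~\ref{thm:sharp}.

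\item \textbf{A separation from independent sketches.} If a new sketch is drawn at each size, the failure probability can be $1-(1-\alpha)(1-\alpha/2)^{K-1}$; see Proposition~\ref{prop:indep}.

\item \textbf{The exact worst case for finitely many replicates.} A recursion that does not involve the data gives the largest limiting failure probability for any $B$, $K$, and order-statistic rank; see Theorem~\ref{thm:fixedB}.
\end{enumerate}

\section{Related work}

\subsection{Bootstrap error estimation and sequential stopping}

\citet{lopes} introduced the bootstrap of compressed rows for randomized least squares, together with extrapolation from a pilot size. The closest work to ours is \citet{nkk}. We take from it the ridge setting, the assumptions, the two bootstraps, and the selection rules.

Selecting a size to meet a tolerance is a fixed-width estimation problem. When the stopping condition is checked after every observation, it is classical that no adjustment is needed to first order \citep{anscombe,chow,glynn}. Those results use the fact that the stopping time is asymptotically equivalent to a deterministic size. On a general grid this can fail: the selected size may fall on either of two well-separated candidates, and the choice may be determined by the error itself. We quantify the resulting loss. Finite-sample coverage of stopping rules has been studied for specific models, for example by \citet{singham} and \citet{chen}. We are not aware of an earlier sharp bound over all grids.

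For one sample size, coverage with a fixed number of replicates is treated by \citet{hall} and, more recently, \citet{paul}. Theorem~\ref{thm:fixedB} concerns the error after selection among several sizes.

\subsection{Gaussian inequalities for convex sets}

The S-inequality of \citet{latala} shows that, among symmetric convex sets with a given value of $\Pp(W_1\notin C)$, strips maximize $\Pp(W_t\notin C)$ for $t<1$. It concerns one time only, and combining it with a union bound would give $2\alpha$ in our problem. For two correlated Gaussian vectors of equal variance, half-spaces \emph{minimize} the crossing probability among sets of given measure \citep{borell}. In the other direction, the Gaussian perimeter of a convex set can be of order $d^{1/4}$ \citep{ball,nazarov}. Our proof uses the idea, found in \citet{nazarov}, of comparing boundary measure with the measure of outward normal rays. We combine it with a crossing formula of Rice type and a potential function that follows these rays as the set is dilated.

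\subsection{Scope of the theory}

As in \citet{nkk}, the data are deterministic, the coefficient dimension is fixed, and the sketch rows are i.i.d. The selection results are asymptotic. The Gaussian inequality is nonasymptotic, and its constant does not depend on the dimension.

\section{Problem formulation and selection rules}

We write $\phi$, $\Phi$, and $\Phib=1-\Phi$ for the standard normal density, distribution function, and tail, and put $z_\alpha:=\Phi^{-1}(1-\alpha/2)$. Errors are measured in an arbitrary fixed norm $\norm{\cdot}$ on $\R^d$. Euclidean norms are written $|\cdot|$.

\subsection{Sketched estimator and bootstrap error bound}

Let $X_n\in\R^{n\times d}$, $\bm y_n\in\R^n$, and $\lambda_n>0$. Define the moments and the ridge map
\[
 M_n:=(H_n,\bm g_n):=\tfrac1n(X_n^\top X_n,\,X_n^\top\bm y_n),
 \qquad
 \mathcal R_n(H,\bm g):=(H+\lambda_nI_d)^{-1}\bm g .
\]
The full-data solution is $\bbeta_n:=\mathcal R_n(M_n)$. Let $\bm s_{n,1},\bm s_{n,2},\ldots$ be i.i.d. vectors in $\R^n$ with $\E\bm s_{n,i}\bm s_{n,i}^\top=I_n$, and set
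\[
 \bm z_{n,i}:=\frac{X_n^\top\bm s_{n,i}}{\sqrt n},\quad
 u_{n,i}:=\frac{\bm y_n^\top\bm s_{n,i}}{\sqrt n},\quad
 M_{n,i}:=(\bm z_{n,i}\bm z_{n,i}^\top,\,\bm z_{n,i}u_{n,i}),\quad
 \overline M_m:=\frac1m\sum_{i=1}^mM_{n,i}.
\]
The coefficient error at sketch size $m$ is $\Delta_m:=\mathcal R_n(\overline M_m)-\bbeta_n$.

A bootstrap replicate draws $m$ of these rows with replacement and forms their average $\overline M{}^*_m$. Its error is
\[
 \norm{\mathcal R_n(\overline M{}^*_m)-\mathcal R_n(\overline M_m)}
 \qquad\text{or}\qquad
 \norm{D\mathcal R_n(\overline M_m)(\overline M{}^*_m-\overline M_m)}
\]
for the bootstrap with refitting and the linearized bootstrap, respectively. Unless one is specified, our results hold for both. Resampling indices are independent of the sketches, and $\Pp^*$ denotes probability conditional on the sketches. The error bound $\widehat\epsilon_m$ is the $k$th smallest of $B$ replicate errors. Nominal level $\alpha$ corresponds to $k=\lceil B(1-\alpha)\rceil$.

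\subsection{Selecting a sketch size from a grid}

For each $n$, fix a tolerance $\tau_n>0$ and candidates $m_{n,1}<\cdots<m_{n,K_n}$. The sketches are \emph{nested} if they are prefixes of one sequence of rows. They are \emph{independent} if each candidate has its own sequence. Let $\up{x}$ be the smallest candidate not below $x$, with $\min\emptyset:=\infty$. The \emph{grid rule} and the \emph{pilot rule} select
\[
 N_n:=\min\{m_{n,j}:\widehat\epsilon_{m_{n,j}}\leq\tau_n\}
 \qquad\text{and}\qquad
 N_n:=\up{m_{n,1}\widehat\epsilon_{m_{n,1}}^{\,2}/\tau_n^2},
\]
respectively. The value $\infty$ means that nothing is selected. The failure probability of a rule is
\[
 p_n:=\Pp\{N_n<\infty,\ \norm{\Delta_{N_n}}>\tau_n\}.
\]

\section{Asymptotic theory}

Limits are taken as $n\to\infty$, with $d$ fixed and $m_{n,1}\to\infty$. The tolerances are unrestricted. The following conditions restate Assumptions 1--3 of \citet{nkk}.

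\begin{assumption}[Fixed-design limits]\label{ass:1}
$\lambda_n\to\lambda_\infty\geq0$, $M_n\to(H,\bm g)$, and $H+\lambda_\infty I_d$ is positive definite.
\end{assumption}

\begin{assumption}[Sketch-row regularity and nondegeneracy]\label{ass:2}
$\sup_n\E|M_{n,1}-M_n|^4<\infty$, and the covariance matrix of $D\mathcal R_n(M_n)(M_{n,1}-M_n)$ converges to some $\Omega\neq0$.
\end{assumption}

We first state the Gaussian inequality, then apply it to nested sketches, and finally treat fixed $B$.

\subsection{A two-time inequality for convex sets}

For a standard real Brownian motion $w$ and for $y>0$, $\rho\geq1$, define
\[
 \Gamma(y,\rho):=\Pp(w_{1/\rho}>y\geq w_1),
 \qquad
 c(y):=\sup_{\rho\geq1}\frac{\Gamma(y,\rho)}{\Phib(y)} .
\]

\begin{lemma}[The half-space constant]\label{lem:c}
We have
\begin{equation}\label{eq:owen}
 \Gamma(y,\rho)=\frac1{2\pi}\int_0^{\sqrt{\rho-1}}\frac{e^{-y^2(1+s^2)/2}}{1+s^2}\,ds
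 -\frac{\Phib(y)-\Phib(y\sqrt\rho)}2 .
\end{equation}
The supremum defining $c(y)$ is attained at the root $\rho_y>1$ of $\rho(\rho-1)=2/(\pi y^2)$. The function $c$ is strictly decreasing on $(0,\infty)$, and
\[
 \lim_{y\to\infty}c(y)=\tfrac12e^{-1/\pi}-\Phib\bigl(\sqrt{2/\pi}\bigr)\approx0.151 .
\]
\end{lemma}
A proof is given in Appendix~\ref{app:c}.

\begin{theorem}[Two-time Gaussian inequality]\label{thm:gauss}
Let $W$ be a standard Brownian motion in $\R^d$, and let $C$ be a closed convex set containing $\{\bm x:|\bm x|\leq r\}$, where $r>0$. For every $t\in(0,1)$,
\begin{equation}\label{eq:gauss}
 \Pp(W_t\notin C,\ W_1\in C)\leq c(r)\,\Pp(W_1\notin C).
\end{equation}
Equality holds for $C=\{\bm x:x_1\leq r\}$ and $t=1/\rho_r$.
\end{theorem}
A separating hyperplane at $W_t$ gives \eqref{eq:gauss} with the constant $1/2$. The sharp constant is proved in Appendix~\ref{app:gauss}.

\subsection{Selection among nested sketches}

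Let $G$ be the distribution function of $\norm{\Omega^{1/2}W_1}$. It is continuous, and strictly increasing on $[0,\infty)$, because $\Omega^{1/2}W_1$ has a positive density on the range of $\Omega$. For $\alpha\in(0,1)$, put
\[
 q:=G^{-1}(1-\alpha),\qquad m_n^\circ:=q^2/\tau_n^2,\qquad
 \Psi(\alpha):=\alpha\{1+c(z_\alpha)\}.
\]
Thus $m_n^\circ$ is the size one would use if $\Omega$ were known. Call a rule with values in the grid or $\infty$ \emph{consistent at level $\alpha$} if, for every $\delta>0$,
\begin{equation}\label{eq:consistent}
 \Pp\bigl\{\up{(1-\delta)m_n^\circ}\leq N_n\leq\up{(1+\delta)m_n^\circ}\bigr\}\to1 .
\end{equation}

\begin{theorem}[Error control on every grid]\label{thm:nested}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, suppose that the sketches are nested.
\begin{enumerate}[label=(\alph*)]
\item Every rule that is consistent at level $\alpha$ satisfies $\limsup_np_n\leq\Psi(\alpha)$.
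\item Let $k_n/B_n\to1-\alpha$. The grid rule is consistent at level $\alpha$ if $B_n/\log(2K_n)\to\infty$. The pilot rule is consistent at level $\alpha$ if $B_n\to\infty$.
\end{enumerate}
\end{theorem}
A proof is given in Appendix~\ref{app:nested}.

By Lemma~\ref{lem:c}, the ratio $\Psi(\alpha)/\alpha$ increases with $\alpha$. Formula~\eqref{eq:owen} gives $c(z_{0.05})\approx0.1710$. This yields the following replacement for the Bonferroni correction.

\begin{corollary}[An adjustment that does not depend on $K$]\label{cor:adjust}
Fix a target $\alpha_0\leq0.05$. Under the conditions of Theorem~\ref{thm:nested}(b), either rule run at nominal level $\alpha_0/1.172$ satisfies $\limsup_np_n\leq\alpha_0$.
\end{corollary}

\begin{remark}[When no adjustment is needed]\label{rem:none}
The proof gives $\limsup_np_n\leq\alpha$ if the ratios $m_{n,j}/m_n^\circ$ stay away from one, or if $\max_jm_{n,j+1}/m_{n,j}\to1$. The second case is the classical sequential setting.
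\end{remark}

The next result shows that the excess over $\alpha$ occurs for the bootstrap itself.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\alpha\in(0,1)$. There are data with $d=1$ and nested Rademacher sketches satisfying Assumptions~\ref{ass:1} and~\ref{ass:2}, tolerances, two-point grids, and integers $B_n\to\infty$ and $k_n\geq B_n(1-\alpha)$ with $k_n/B_n\to1-\alpha$, such that the grid rule satisfies $\lim_np_n>\alpha$ and
\[
 \lim_{n\to\infty}p_n\geq\Psi(\alpha)-\frac\alpha2\exp(-\pi z_\alpha^4).
\]
If $z_\alpha^2$ is irrational, one can take $k_n=\lceil B_n(1-\alpha)\rceil$.
\end{theorem}
At $\alpha=0.05$, the subtracted term is below $10^{-21}$.

\begin{proposition}[Independent sketches]\label{prop:indep}
Let $\alpha\in(0,1)$ and $K\geq2$. There are data with $d=1$ and independent Rademacher sketches satisfying Assumptions~\ref{ass:1} and~\ref{ass:2}, tolerances, $K$-point grids, and $B_n\to\infty$, such that the grid rule with the linearized bootstrap at nominal level $\alpha$ satisfies
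\[
 p_n\to1-(1-\alpha)(1-\alpha/2)^{K-1}.
\]
\end{proposition}
Both results are proved in Appendix~\ref{app:examples}. For small $K\alpha$, the last limit is about $(K+1)\alpha/2$. Thus the Bonferroni correction has the right order for independent sketches.

\subsection{Finitely many bootstrap replicates}

Fix $1\leq k\leq B$, and let $\Pi(a):=\Pp\{\operatorname{Bin}(B,a)\leq B-k\}$. This is the probability that a candidate meets the tolerance when each replicate exceeds it with probability $a$. Define
\begin{equation}\label{eq:rec}
 f_0:=0,\qquad
 f_j:=\max_{0\leq a\leq1}\bigl[a\,\Pi(a)+\{1-\Pi(a)\}f_{j-1}\bigr].
\end{equation}

\begin{theorem}[Exact worst case for fixed $B$]\label{thm:fixedB}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, fix $K$, $B$, and $k$. Let the sketches be nested or independent, and resample independently at different candidates.
\begin{enumerate}[label=(\alph*)]
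\item The grid rule satisfies $\limsup_np_n\leq f_K$.
\item For every such sequence of problems and every $\tau_n\to0$, there are $K$-point grids with $p_n\to f_K$.
\item If $B\to\infty$, $k/B\to1-\alpha$, and $(\log K)/B\to\kappa\in(0,\infty)$, then $f_K$ converges to the root $a\in(\alpha,1)$ of
\[
 \alpha\log\frac\alpha a+(1-\alpha)\log\frac{1-\alpha}{1-a}=\kappa .
\]
\end{enumerate}
\end{theorem}
A proof is given in Appendix~\ref{app:fixedB}. The root in (c) tends to one as $\kappa\to\infty$. Hence, with independent resampling, a number of replicates of order at least $\log K$ is necessary for the conclusion of Theorem~\ref{thm:nested} to hold on all grids whenever $\Psi(\alpha)<1$.

\section{Numerical values}

The values in this section are evaluations of \eqref{eq:owen} and \eqref{eq:rec}; no simulation is involved.

\subsection{Size of the adjustment for nested sketches}

At $\alpha=0.05$, we have $\Psi(\alpha)\approx0.0586$, and the extremal ratio between the two candidate sizes is $1.145$. At $\alpha=0.01$, the corresponding values are $0.0116$ and $1.088$.

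Consider a $5\%$ target and $K=6$. When $\Omega$ has rank one, the size $m_n^\circ$ at the Bonferroni level is $(2.638/2.027)^2\approx1.69$ times the size at the level of Corollary~\ref{cor:adjust}. This ratio grows like $\log K$. With six independent sketches and no adjustment, the limit in Proposition~\ref{prop:indep} is $0.163$.

\subsection{Choice of the order statistic}

Table~\ref{tab:f} uses $B=199$, as in the selection experiment of \citet{nkk}, where $K=6$. They point out that their theorem does not cover that experiment. Theorem~\ref{thm:fixedB} shows that their Bonferroni rule has worst-case limiting failure probability $0.012$ and that their unadjusted rule has $0.053$. Their observed frequencies, at most $0.007$ and $0.040$, lie below these values. Raising the unadjusted rank by one meets the $5\%$ target.

\begin{table}[ht]
\centering
\caption{Worst-case limiting failure probability $f_K$ for $B=199$.}
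\label{tab:f}
\begin{tabular}{lcccccc}
\toprule
Rank $k$ & $K=1$ & $2$ & $3$ & $4$ & $5$ & $6$\\
\midrule
$190$ (nominal level $0.05$) & 0.029 & 0.039 & 0.044 & 0.048 & 0.051 & 0.053\\
$191$ & 0.026 & 0.035 & 0.040 & 0.043 & 0.046 & 0.048\\
$198$ (nominal level $0.05/6$) & 0.004 & 0.007 & 0.008 & 0.010 & 0.011 & 0.012\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

\subsection{Interpretation of the constant}

A consistent rule selects either a size close to $m_n^\circ$ or the next candidate beyond these sizes. For nested sketches, all sizes close to $m_n^\circ$ have asymptotically the same error. At most two errors therefore matter, whatever the value of $K$. If the second size is close to the first, the two errors nearly coincide. If it is far away, the second error is rarely large. Theorem~\ref{thm:gauss} identifies the worst intermediate case. For independent sketches, each candidate near $m_n^\circ$ contributes a new error.

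\subsection{Scope and possible extensions}

The example in Theorem~\ref{thm:sharp} uses a finely tuned tolerance and a number of replicates much larger than $m^2$. It determines the best constant for Theorem~\ref{thm:nested}, but it does not describe typical behavior. We have not determined the exact worst case at each slower growth rate of $B_n$. Our results also do not account for the error of the bootstrap approximation at small sketch sizes.

The proof of Theorem~\ref{thm:nested}(a) uses ridge regression only through the limits in Lemma~\ref{lem:path}. It therefore applies to fixed-width stopping on a grid for any estimator with those limits.

\section{Conclusion}

For nested sketches and enough replicates, comparing any number of sizes raises the asymptotic failure probability by a factor of at most $1.172$ at levels up to $5\%$, and the function $\Psi$ behind this factor is sharp up to a negligible term. Independent sketches can require a correction of Bonferroni order. For a fixed number of replicates, the recursion~\eqref{eq:rec} identifies the smallest rank that is valid on all grids with $K$ candidates.

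\appendix
\numberwithin{equation}{section}

\section{Notation and identities used in the proofs}

\paragraph{Normal tail functions.}
For a standard normal variable $Z$ and $y\geq0$, let
\[
 L(y):=\E(Z-y)_+=\phi(y)-y\Phib(y),\qquad
 \Lambda:=\phi/\Phib,\qquad
 \mu(y):=L(y)/\Phib(y)=\Lambda(y)-y .
\]
Then $L'=-\Phib$ and $(\log\Lambda)'=\mu$. We use three standard facts:
\begin{equation}\label{eq:mills}
 \Lambda\mu<1,\qquad \mu\text{ is decreasing},\qquad y\mapsto y\mu(y)\text{ is increasing}.
\end{equation}
The first two follow from $-\mu'=1-\Lambda\mu=\operatorname{Var}(Z\mid Z>y)>0$. For the third, $y\mu(y)$ is the mean of the density proportional to $e^{-s-s^2/(2y^2)}$ on $s>0$, and this family increases with $y$ in the likelihood-ratio order.

\paragraph{Crossing a level.}
Fix $t\in(0,1)$ and $h>0$. Put $a:=t^{-1/2}$, $\sigma^2:=1-t$, and
\[
 s_x:=\sqrt{a^2-x^2},\qquad \gamma(x,h):=\frac{\phi(hx)L(hs_x)}{s_x},\qquad 1\leq x<a .
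\]
Let $\zeta:=w_1-w_t$ and $Y_\theta:=w_t+\theta\zeta$ for $\theta\in[0,1]$. The variance of $Y_\theta$ is $v:=t+\theta^2\sigma^2$. We parametrize the segment by $x:=v^{-1/2}\in[1,a]$, so that $s_x=\theta\sigma/\sqrt{tv}$.

On the event $\{w_t>h\geq w_1\}$, the segment meets $h$ once. The substitution $w_t=h-\theta\zeta$, whose Jacobian is $|\zeta|$, shows that the crossing time has subprobability density
\[
 v^{-1/2}\phi(hx)\,\E\{(-\zeta)_+\mid Y_\theta=h\}
 =v^{-1/2}\phi(hx)\,\sigma\sqrt{t/v}\,L(hs_x).
\]
Here we used that $\zeta$ given $Y_\theta=h$ is $N(\theta\sigma^2h/v,\sigma^2t/v)$. Since $|dx/d\theta|=\theta\sigma^2v^{-3/2}$, \emph{the value of $x$ at the crossing has subprobability density $\gamma(x,h)$}. The pair $(Y_0,Y_\theta)$ has the law of $(w_{a^{-2}},w_{x^{-2}})$. Brownian scaling therefore gives
\begin{equation}\label{eq:rice}
 \int_x^a\gamma(\xi,h)\,d\xi=\Pp(Y_0>h\geq Y_\theta)=\Gamma(hx,a^2/x^2).
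\end{equation}

\section{Proof of Lemma~\ref{lem:c}: the half-space constant}\label{app:c}

\begin{proof}
We have $\Gamma(y,\rho)=\Phi(y)-\Phi_2(y\sqrt\rho,y;\rho^{-1/2})$, where $\Phi_2$ is the standard bivariate normal distribution function with the indicated correlation. At this point, the derivative of $\Phi_2$ in its first argument is $\phi(y\sqrt\rho)/2$. Its derivative in the correlation is the bivariate density, which equals $\phi(y\sqrt\rho)\phi(0)/\sqrt{1-1/\rho}$. Hence
\[
 \partial_\rho\Gamma(y,\rho)=\phi(y\sqrt\rho)
 \left\{\frac{\phi(0)}{2\rho\sqrt{\rho-1}}-\frac y{4\sqrt\rho}\right\}.
\]
Integration from $\rho=1$ gives \eqref{eq:owen}. The derivative is positive exactly when $\rho(\rho-1)<2/(\pi y^2)$, which identifies the maximizer.

Put $b:=y\sqrt{\rho-1}$. In \eqref{eq:rice}, take $x=1$, $h=y$, and $a=\sqrt\rho$, and substitute $u=ys_\xi$. This gives
\begin{equation}\label{eq:yb}
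 \frac{\Gamma(y,\rho)}{\Phib(y)}
 =\int_0^b\frac{\Lambda(y)}{\sqrt{y^2+b^2-u^2}}\,e^{-(b^2-u^2)/2}L(u)\,du .
\end{equation}
At $\rho=\rho_y$, the derivative of the right side in $b$ vanishes. Thus $c'(y)$ is its partial derivative in $y$. The logarithmic derivative of the integrand in $y$ is
\[
 \mu(y)-\frac y{y^2+b^2-u^2}\leq\frac{y\mu(y)-1/\rho_y}{y}.
\]
By $\Lambda\mu<1$, the number $p:=y\mu(y)$ satisfies $p+p^2/y^2<1$. The number $t:=1/\rho_y$ satisfies $t+(2/\pi)t^2/y^2=1$. Since $2/\pi<1$, it follows that $p<t$, and so $c'(y)<0$.

As $y\to\infty$, the maximizing $b$ tends to $\sqrt{2/\pi}$, and the fraction in the integrand of \eqref{eq:yb} tends uniformly to one. The limit of $c$ follows from $\{e^{u^2/2}\Phib(u)\}'=-e^{u^2/2}L(u)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}: the two-time inequality}\label{app:gauss}

\begin{proof}
The equality case follows from Lemma~\ref{lem:c}. For the inequality, we may assume $C\neq\R^d$. Then $C$ is a countable intersection of closed half-spaces, each containing the ball of radius $r$. By bounded convergence, it suffices to treat a finite intersection
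\[
 C=\bigcap_i\{\bm\omega:\bm n_i^\top\bm\omega\leq h_i\},\qquad h_i\geq r,
\]
with distinct unit vectors $\bm n_i$. Let $P_i$ be the orthogonal projection onto $\bm n_i^\perp$, and define
\[
 F_i(x):=\{\bm w\in\bm n_i^\perp:\bm w+xh_i\bm n_i\in xC\},\qquad
 \nu_i(x):=\Pp\{P_iW_1\in F_i(x)\}.
\]
Thus $\nu_i(x)$ is the $(d-1)$-dimensional Gaussian measure of the $i$th facet of $xC$. We use $a$, $s_x$, and $\gamma$ from Appendix~A.

\paragraph{Step 1: crossing a facet.}
Suppose that $W_t\notin C$ and $W_1\in C$. Among the constraints violated by $W_t$, let $i$ be the last to become satisfied along the segment from $W_t$ to $W_1$. Then $\bm n_i^\top W_t>h_i\geq\bm n_i^\top W_1$, and the segment meets the $i$th hyperplane at a point of $C$.

For fixed $i$, the crossing parameter $x$ depends only on $\bm n_i^\top W$ and has subprobability density $\gamma(x,h_i)$. The process $P_iW$ is independent of it. Given $x$, the projection of the crossing point is therefore $N(\bm0,x^{-2}P_i)$, and the point belongs to $C$ with probability $\nu_i(x)$. Summing over $i$ gives
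\begin{equation}\label{eq:step1}
 \Pp(W_t\notin C,\ W_1\in C)\leq\sum_i\int_1^a\nu_i(x)\gamma(x,h_i)\,dx .
\end{equation}

\paragraph{Step 2: a potential function.}
For $x\in[1,a]$ and $h\geq r$, define
\[
 U(x,h):=\frac1{\Phib(hx)}\int_x^a\gamma(\xi,h)\,d\xi,
 \qquad
 V(x,h):=\max_{x\leq x'\leq a,\ r\leq h'\leq h}U(x',h').
\]
The function $U$ is continuous, vanishes at $x=a$, and is smooth and positive for $x<a$. By \eqref{eq:rice} and Lemma~\ref{lem:c}, $U(x,h)\leq c(hx)\leq c(r)$. Hence $0\leq V\leq c(r)$. Moreover, $V$ is nonincreasing in $x$ and nondecreasing in $h$. We claim that, at every $x\in(1,a)$ where $V(\cdot,h)$ is differentiable,
\begin{equation}\label{eq:super}
 -\Phib(hx)\,\partial_xV(x,h)+h\phi(hx)V(x,h)\geq\gamma(x,h).
\end{equation}

For $v\geq0$, put
\[
 Q(x,h,v):=\Lambda(hx)\,\frac{L(hs_x)-vhs_x}{s_x}.
\]
Differentiation gives $-\partial_xU=Q(x,h,U)$, and \eqref{eq:super} is the inequality $-\partial_xV\geq Q(x,h,V)$. Because $L(b)/b$ is decreasing, the condition $Q>0$ is preserved when $x$ increases or when $h$ or $v$ decreases. Where $Q>0$,
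\[
 \eta(x,h,v):=\partial_h\log Q=x\mu(hx)-s_xJ(hs_x,v),
 \qquad
 J(b,v):=\frac{1/\mu(b)+v/L(b)}{1-vb/L(b)} .
\]
The function $J$ is positive and increases in both arguments. By \eqref{eq:mills},
\begin{equation}\label{eq:eta}
 \eta\text{ increases in $x$ and decreases in $h$ and in $v$.}
\end{equation}

Fix $(x,h)$ as in the claim. Let $v:=V(x,h)>0$ be attained at $(x',h')$; necessarily $x'<a$. If $Q(x,h,v)\leq0$, the claim follows from $\partial_xV\leq0$. Suppose that $Q(x,h,v)>0$. Then $\partial_xU(x',h')=-Q(x',h',v)<0$, which forces $x'=x$. Since $V(\cdot,h)\geq U(\cdot,h')$ with equality at $x$, the two functions have the same derivative there:
\[
 -\partial_xV(x,h)=Q(x,h',v).
\]
It remains to show that $Q(x,h',v)\geq Q(x,h,v)$ when $h'<h$. By \eqref{eq:eta}, it suffices to show that $\eta(x,h',v)\leq0$.

Suppose instead that $\eta(x,h',v)>0$. For $\xi\in[x,a)$, maximality gives $U(\xi,h')\leq v$. By \eqref{eq:eta}, both $Q$ and $\eta$ are positive at $(\xi,h',U(\xi,h'))$, and hence so is $\partial_hQ$. Differentiating $-\partial_xU=Q(x,h,U)$ in $h$ and using $\partial_vQ=-h\Lambda(hx)$, we obtain
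\[
 -\frac d{d\xi}\bigl\{\Phib(h'\xi)\,\partial_hU(\xi,h')\bigr\}
 =\Phib(h'\xi)\,(\partial_hQ)\bigl(\xi,h',U(\xi,h')\bigr)>0 .
\]
Also $\partial_hU(\xi,h')\to0$ as $\xi\uparrow a$, because $\gamma$ and $\partial_h\gamma$ are $O(1/s_\xi)$, which is integrable. Therefore $\partial_hU(x,h')>0$. This contradicts the maximality of $h'<h$ and proves \eqref{eq:super}.

\paragraph{Step 3: following one point as the set is dilated.}
Fix $\bm\omega\in\R^d$, and define
\[
 \ell_i(x):=\bm n_i^\top\bm\omega-xh_i,\qquad
 I_i:=\{x\in(1,a):\ell_i(x)>0,\ P_i\bm\omega\in F_i(x)\}.
\]
Each $I_i$ is an interval, since it is defined by linear inequalities in $x$. If $x\in I_i$, then $\bm\omega-\ell_i(x)\bm n_i\in xC$, and so
\[
 \ell_j(x)\leq\ell_i(x)\,\bm n_j^\top\bm n_i<\ell_i(x),\qquad j\neq i .
\]
Thus the intervals are disjoint, and on $I_i$ the convex function $\max_j\ell_j$ has slope $-h_i$. Consequently, the values $h_i$ do not increase as the nonempty intervals are read from left to right.

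The function $\max_j\ell_j$ vanishes at $x_*:=\max_j\bm n_j^\top\bm\omega/h_j$. For almost every $\bm\omega$, this maximum is attained at a unique index $i_*$. Every nonempty $I_i$ lies to the left of $x_*$ and has $h_i\geq h_{i_*}$.

The integral of $-\partial_xV(\cdot,h_i)$ over $I_i$ is at most the decrease of this monotone function across $I_i$. From the end of one interval to the start of the next, or to $x_*$, the value of $V$ cannot increase, because $x$ does not decrease and $h$ does not increase. Telescoping and using $0\leq V\leq c(r)$ gives
\begin{equation}\label{eq:tele}
 \sum_i\int_{I_i}\{-\partial_xV(x,h_i)\}\,dx
 +V(x_*,h_{i_*})\mathbf1\{1<x_*<a\}
 \leq c(r)\mathbf1\{\bm\omega\notin C\}.
\end{equation}
The indicator appears on the right because every term on the left vanishes when $\bm\omega\in C$.

Now take $\bm\omega=W_1$. By independence of $\bm n_i^\top W_1$ and $P_iW_1$, for $1<x<a$,
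\[
 \Pp(x\in I_i)=\nu_i(x)\Phib(h_ix),\qquad
 \Pp(i_*=i,\ x_*\in dx)=\nu_i(x)h_i\phi(h_ix)\,dx .
\]
Taking expectations in \eqref{eq:tele} and applying \eqref{eq:super} yields
\[
 \sum_i\int_1^a\nu_i(x)\gamma(x,h_i)\,dx\leq c(r)\,\Pp(W_1\notin C).
\]
Together with \eqref{eq:step1}, this proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:nested}: nested sketches}\label{app:nested}

We need versions of the limit theorems of \citet{nkk} that are uniform in the sketch size. Write $J_n:=D\mathcal R_n(M_n)$. By Assumption~\ref{ass:1}, the first two derivatives of $\mathcal R_n$ are bounded on a fixed ball around $(H,\bm g)$, uniformly for large $n$. Let $\ell_n\to\infty$ be integers.

\begin{lemma}[Errors along a nested sketch]\label{lem:path}
If $\ell_n'\geq\ell_n$ and $\ell_n'/\ell_n\to\rho<\infty$, then
\[
 \sqrt{\ell_n}(\Delta_{\ell_n},\Delta_{\ell_n'})\dto(\Omega^{1/2}W_1,\Omega^{1/2}W_{1/\rho}).
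\]
If $\delta_n\to0$, then $\max_{|m/\ell_n-1|\leq\delta_n}\sqrt{\ell_n}\norm{\Delta_m-\Delta_{\ell_n}}\pto0$.
\end{lemma}

\begin{proof}
Let $T_m:=\sum_{i\leq m}(M_{n,i}-M_n)$. For fixed $A>1$, Kolmogorov's inequality gives $\max_{m\leq A\ell_n}|T_m|=O_p(\sqrt{\ell_n})$. By Taylor's theorem, $\Delta_m=J_nT_m/m+O_p(1/\ell_n)$ uniformly for $\ell_n/2\leq m\leq A\ell_n$. The first statement follows from Lyapunov's theorem. The second follows because Kolmogorov's inequality also gives $\max_{|m/\ell_n-1|\leq\delta_n}|T_m-T_{\ell_n}|=o_p(\sqrt{\ell_n})$.
\end{proof}

\begin{lemma}[Uniform bootstrap consistency]\label{lem:unif}
Let $F_m^*$ be the conditional distribution function of $\sqrt m$ times a replicate error at size $m$. Then $\sup_{m\geq\ell_n}\sup_x|F_m^*(x)-G(x)|\pto0$.
\end{lemma}

\begin{proof}
Let $\Sigma_n$ be the covariance of $M_{n,1}$, and let $\widehat\Sigma_m$ be the empirical covariance of the first $m$ terms. Put
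\[
 R_m:=|\overline M_m-M_n|+|\widehat\Sigma_m-\Sigma_n|
 +\frac1{m^2}\sum_{i\leq m}|M_{n,i}-\overline M_m|^4 .
\]
Averages of i.i.d. variables form reverse martingales. Doob's $L^2$ inequality shows that the first two terms are $O_p(\ell_n^{-1/2})$ uniformly for $m\geq\ell_n$. His weak $L^1$ inequality gives $\sup_mm^{-1}\sum_{i\leq m}|M_{n,i}-M_n|^4=O_p(1)$, so the last term is $O_p(1/\ell_n)$ uniformly. Thus $\sup_{m\geq\ell_n}R_m\leq\ell_n^{-1/4}$ with probability tending to one.

Consider any deterministic sequence of sizes $m\geq\ell_n$ and samples with $R_m\leq\ell_n^{-1/4}$. Under resampling, $\sqrt m(\overline M{}^*_m-\overline M_m)$ is bounded in $L^2$, and Lyapunov's theorem gives $\sqrt mJ_n(\overline M{}^*_m-\overline M_m)\dto N(\bm0,\Omega)$. Also $D\mathcal R_n(\overline M_m)-J_n\to0$. By Taylor's theorem, both bootstrap perturbations have this limit after scaling by $\sqrt m$. P\'olya's theorem gives $\sup_x|F_m^*(x)-G(x)|\to0$. Since the sequence was arbitrary, the convergence is uniform over all such sizes and samples.
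\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
(a) Choose $\delta_n\downarrow0$ so slowly that \eqref{eq:consistent} holds with $\delta=\delta_n$. Let $\mathcal W_n$ be the set of candidates in $[(1-\delta_n)m_n^\circ,(1+\delta_n)m_n^\circ)$, and let $m_n^+:=\up{(1+\delta_n)m_n^\circ}$. With probability tending to one, $N_n\in\mathcal W_n\cup\{m_n^+\}$.

By passing to subsequences, we may assume that $\mathcal W_n$ is always empty or never empty, that $m_n^+$ is always finite or always infinite, and that $m_n^+/m_n^\circ\to\rho\in[1,\infty]$. The probability that $m_n^+$ is finite and its error exceeds $\tau_n$ tends to $1-G(q\sqrt\rho)$. This is at most $\alpha$, and it is zero when $\rho=\infty$. The case of empty $\mathcal W_n$ follows.

Otherwise $\ell_n:=\lfloor m_n^\circ\rfloor\to\infty$ and $\sqrt{\ell_n}\tau_n\to q$. By Lemma~\ref{lem:path},
\[
 \sqrt{\ell_n}\max_{m\in\mathcal W_n}\norm{\Delta_m}=\sqrt{\ell_n}\norm{\Delta_{\ell_n}}+o_p(1).
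\]
Let $C:=\{\bm\omega:\norm{\Omega^{1/2}\bm\omega}\leq q\}$, so that $\Pp(W_1\notin C)=\alpha$. Lemma~\ref{lem:path} and continuity of $G$ give
\begin{equation}\label{eq:two}
 \limsup_np_n\leq\alpha+\Pp(W_{1/\rho}\notin C,\ W_1\in C).
\end{equation}
The last term vanishes for $\rho\in\{1,\infty\}$, which also proves Remark~\ref{rem:none}.

The set $C$ is closed, convex, and symmetric. It contains the centered ball of radius $z_\alpha$. Indeed, if it did not, separation and symmetry would place it in a centered strip of half-width less than $z_\alpha$, whose measure is less than $1-\alpha$. Theorem~\ref{thm:gauss} now bounds the last term of \eqref{eq:two} by $\alpha c(z_\alpha)$.

(b) By the Dvoretzky--Kiefer--Wolfowitz inequality, the probability that the empirical distribution function of the scaled replicate errors differs from $F^*_{m_{n,j}}$ by more than $\varepsilon$ for some $j$ is at most $2K_ne^{-2B_n\varepsilon^2}$, which tends to zero. Lemma~\ref{lem:unif} and strict monotonicity of $G$ then give
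\[
 \max_j|\theta_{n,j}-1|\pto0,\qquad
 \theta_{n,j}:=m_{n,j}\widehat\epsilon_{m_{n,j}}^{\,2}/q^2 .
\]
Candidate $j$ meets the tolerance exactly when $m_{n,j}\geq\theta_{n,j}m_n^\circ$. This proves \eqref{eq:consistent} for the grid rule. The pilot rule selects $\up{\theta_{n,1}m_n^\circ}$, and $\theta_{n,1}\pto1$ requires only $B_n\to\infty$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:sharp} and Proposition~\ref{prop:indep}: lower bounds}\label{app:examples}

Write $z:=z_\alpha$, and let $\bm e_1,\bm e_2$ be the first two coordinate vectors of $\R^n$. Let $\xi_i$ be the product of the first two entries of the $i$th Rademacher row. The $\xi_i$ are independent uniform signs. At size $m$, let $\bar\xi$ be their mean and $\bar\xi^*$ a bootstrap mean. Put $Y_m:=\sqrt m\,\bar\xi$ and $S^*:=m(\bar\xi^*-\bar\xi)/2$, which is an integer.

\begin{lemma}[Bootstrap of random signs]\label{lem:signs}
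There is a continuous function $A$ such that, for integers $r$ and $w:=(2r+1)/\sqrt m$,
\[
 \Pp^*(|S^*|\leq r)=2\Phi(w)-1+\frac{w\phi(w)Y_m^2+A(w)}m+o(1/m),
\]
uniformly for bounded $Y_m$ and for $w$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\chi$ be the conditional characteristic function of $2S^*/\sqrt m$. Fourier inversion on the integers gives
\[
 \Pp^*(|S^*|\leq r)=\frac1\pi\int_{|v|\leq\pi\sqrt m/2}
 \frac{\sin(wv)}{\sqrt m\sin(v/\sqrt m)}\operatorname{Re}\chi(v)\,dv .
\]
Since $|\chi(v)|^2=\{1-(1-\bar\xi^2)\sin^2(v/\sqrt m)\}^m$, the region $|v|>\log m$ contributes $o(1/m)$. The second, third, and fourth cumulants of a resampled sign are $1-Y_m^2/m$, $O(m^{-1/2})$, and $-2+O(1/m)$. The third contributes an imaginary term $O(|v|^3/m)$ to $\log\chi(v)$, which affects $\operatorname{Re}\chi$ only at second order. Uniformly for $|v|\leq\log m$, the integrand is therefore
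\[
 \frac{\sin(wv)}ve^{-v^2/2}
 \left\{1+\frac1m\left(\frac{Y_m^2v^2}2+\frac{v^2}6-\frac{v^4}{12}\right)+o(1/m)\right\}.
\]
The lemma follows from the identities
\[
 \frac1\pi\int_\R\frac{\sin(wv)}ve^{-v^2/2}dv=2\Phi(w)-1,
 \qquad
 \frac1{2\pi}\int_\R v\sin(wv)e^{-v^2/2}dv=w\phi(w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $\lambda_n=1$, $X_n=\sqrt n\,\bm e_1$, and $\bm y_n=2\sqrt n\,\bm e_2$. Then $M_{n,i}=(1,2\xi_i)$, the assumptions hold with $\Omega=1$, and $\Delta_m=\bar\xi$. Both bootstraps have replicate error $2|S^*|/m$.

Let $r=r_n\to\infty$ be integers, and put $D:=z^2+A(z)/\{z\phi(z)\}$. Choose
\[
 m:=\bigl\lfloor(2r+1)^2/z^2+D\bigr\rfloor,\qquad
 \tau_n:=\frac{2r+1}m,\qquad B_n:=r^5,
\]
and use the grid $\{m,\lceil\rho_zm\rceil\}$. Let $\vartheta_n\in[0,1)$ be the fractional part removed in the definition of $m$. Then
\[
 w=\sqrt m\,\tau_n=z-\frac{z(D-\vartheta_n)}{2m}+O(m^{-2}).
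\]
Set $\alpha_n:=\alpha-z\phi(z)\vartheta_n/m$ and $k_n:=\lceil B_n(1-\alpha_n)\rceil$. A replicate error at size $m$ is at most $\tau_n$ exactly when $|S^*|\leq r$. Lemma~\ref{lem:signs} gives
\begin{equation}\label{eq:edge}
 \Pp^*(|S^*|\leq r)-(1-\alpha_n)=\frac{z\phi(z)}m(Y_m^2-z^2)+o_p(1/m).
\end{equation}
The empirical frequency among $B_n$ replicates differs from this conditional probability by $O_p(B_n^{-1/2})=o_p(1/m)$. Hence, outside an event of vanishing probability, the first candidate is selected exactly when $|Y_m|>z$, that is, exactly when its error exceeds the tolerance.

The second candidate meets the tolerance with probability tending to one, by the proof of Theorem~\ref{thm:nested}(b). With $t:=1/\rho_z$, Lemma~\ref{lem:path} yields
\[
 \lim_np_n=\alpha+\Pp(|w_t|>z,\ |w_1|\leq z)
 =\Psi(\alpha)-2\Pp(w_t>z,\ w_1<-z).
\]
The middle expression exceeds $\alpha$. Since $1-t=2t^2/(\pi z^2)\leq2/(\pi z^2)$, independence of increments gives
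\[
 2\Pp(w_t>z,\ w_1<-z)\leq\alpha\,\Phib\bigl(2z/\sqrt{1-t}\bigr)\leq\frac\alpha2e^{-\pi z^4}.
\]

If $z^2$ is irrational, Weyl's equidistribution theorem for quadratic polynomials lets us choose $r_n$ with $\vartheta_n\to0$. Then \eqref{eq:edge} also holds with $\alpha$ in place of $\alpha_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indep}]
Take $\lambda_n=1$, $X_n=\sqrt{n/2}\,(\bm e_1+\bm e_2)$, and $\bm y_n=4X_n$. The sketched estimator is $4(1+\bar\xi)/(2+\bar\xi)$, and the assumptions hold with $\Omega=1$. At any size $m'$, the linearized bound is $(1+\bar\xi/2)^{-2}\,2T/m'$, where $T$ is the $k$th order statistic of the replicates of $|S^*|$. Choose
\[
 m:=\lfloor4n^2/z^2\rfloor,\qquad
 \tau_n:=\frac{2n}m\Bigl(1-\frac z{\sqrt m}\Bigr),\qquad B_n:=n^5 .
\]
Use the candidates $m+1,\ldots,m+K-1$ and $m+\lceil m^{3/4}\rceil$. Their standardized means $Y^{(1)},\ldots,Y^{(K)}$ converge to independent standard normal variables. Outside an event of vanishing probability, the error at candidate $j$ exceeds $\tau_n$ exactly when $|Y^{(j)}|>z$.

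For $j<K$, we have $(2n\pm1)/\sqrt{m+j}=z\pm m^{-1/2}+O(1/m)$. Lemma~\ref{lem:signs}, applied with $r=n$ and $r=n-1$, shows that $T=n$ with probability tending to one. The bound is then
\[
 \frac{2n}m\Bigl\{1-\frac{Y^{(j)}}{\sqrt m}+O_p(1/m)\Bigr\}.
\]
Thus candidate $j$ asymptotically meets the tolerance exactly when $Y^{(j)}>z$, and selecting it is then a failure.

At the last size $m'$, the same lemma gives $T=z\sqrt{m'}/2+O_p(1)$. The ratio of the bound to $\tau_n$ is $1-m^{-1/4}/2+O_p(m^{-1/2})$, so this candidate meets the tolerance with probability tending to one. In the limit, the rule succeeds exactly when $Y^{(j)}\leq z$ for all $j<K$ and $|Y^{(K)}|\leq z$. This event has probability $(1-\alpha/2)^{K-1}(1-\alpha)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixedB}: finitely many replicates}\label{app:fixedB}

\begin{proof}
(a) Pass to a subsequence along which $1-G(\sqrt{m_{n,j}}\,\tau_n)\to a_j\in[0,1]$ for each $j$. By Lemma~\ref{lem:path}, the error at candidate $j$ exceeds $\tau_n$ with probability tending to $a_j$. By Lemma~\ref{lem:unif}, the conditional probability $\widehat a_j$ that one of its replicate errors exceeds $\tau_n$ converges in probability to $a_j$.

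Given all sketches, candidate $j$ is selected with probability $\Pi(\widehat a_j)\prod_{i<j}\{1-\Pi(\widehat a_i)\}$. This bounded variable converges in probability to a constant, and so
\begin{equation}\label{eq:sum}
 p_n\to\sum_{j=1}^Ka_j\Pi(a_j)\prod_{i<j}\{1-\Pi(a_i)\}.
\end{equation}
Backward induction shows that the maximum of this sum over $[0,1]^K$ is $f_K$.

(b) The function $\Pi$ decreases strictly from one to zero. By induction, $f_{j-1}<f_j<1$, and every maximizer $a^{(j)}$ of $(a-f_{j-1})\Pi(a)$ lies in $(0,1)$. Comparing $a^{(j)}$ and $a^{(j+1)}$ in the two maximization problems and adding the inequalities gives
\[
 (f_j-f_{j-1})\{\Pi(a^{(j)})-\Pi(a^{(j+1)})\}\geq0 .
\]
Hence $a^{(j)}\leq a^{(j+1)}$. The values $a_j:=a^{(K+1-j)}$ are therefore nonincreasing, and they maximize \eqref{eq:sum}. They are realized by the increasing grid
\[
 m_{n,j}:=\bigl\lceil\{G^{-1}(1-a_j)/\tau_n\}^2\bigr\rceil+j .
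\]

(c) Fix $a\in(\alpha,1)$. Setting every $a_j=a$ in \eqref{eq:sum} gives a lower bound, and separating the terms with $a_j>a$ gives an upper bound:
\[
 a\bigl[1-\{1-\Pi(a)\}^K\bigr]\leq f_K\leq a+K\Pi(a).
\]
By Cram\'er's theorem, $-B^{-1}\log\Pi(a)$ converges to the left side of the equation in (c), which increases from zero to infinity on $(\alpha,1)$. Thus $K\Pi(a)\to\infty$ when $a$ is below the root, and $K\Pi(a)\to0$ when $a$ is above it. Letting $a$ approach the root from each side completes the proof.
\end{proof}

\end{document}
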